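# The Statistical Cost of the Noise Dimension in Conditional Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional generator represents a $q$-dimensional response as $G(\eta,X)$, where $X$ is a $d$-dimensional predictor and $\eta$ is an $m$-dimensional Gaussian noise. The noise-outsourcing lemma allows any $m$. We ask what $m$ costs when $G$ is Hölder smooth of order $\beta>1$. For all $\beta,d,q,m$ we determine the minimax rate up to logarithmic factors, in total variation at every resolution and in every Hölder integral probability metric, including the Wasserstein distance. No density, rank or manifold condition is imposed. When $m>\beta q$, the surfaces $x\mapsto G(\eta,x)$ can cross in large numbers, and this produces a rate with no unconditional counterpart. For a scalar response, the Wasserstein rate is slower than the regression rate by a power of the sample size exactly when $(\beta-1)d(2\beta-d)>2\beta^2$ and $m>\beta+2\beta^2/(2\beta-d)$. One adversarial sampler, which selects its own noise dimension, attains all these rates.

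## 1 Introduction

A generative method for conditional sampling describes a response $Y\in\mathbb R^q$ and a predictor $X\in\mathbb R^d$ through a function $G$ such that $G(\eta,x)$, with $\eta\sim N(0,I_m)$, has the law of $Y$ given $X=x$. Zhou, Jiao, Liu and Huang (2021) derived this description from the noise-outsourcing lemma, interpreted $G$ as a generalized regression function, and proved consistency of an adversarial estimator. They point out that $m$ may be chosen without regard to $q$. Their experiments with a scalar response use $m=3,4,5$, and they compare several values of $m$ on image data.

An ordinary regression function of smoothness $\beta$ can be learned at the rate $n^{-\beta/(2\beta+d)}$ (Stone, 1982). How many noise coordinates can a smooth generalized regression function have before it becomes harder to learn? Counting its arguments suggests replacing $d$ by $d+m$. On the other hand, only the law of $G(\eta,x)$ is wanted, which suggests that coordinates beyond the first $q$ cost nothing.

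In this paper we show that both suggestions are wrong in general. Surplus noise coordinates are free up to an explicit threshold. Past it the rate can deteriorate, and past a second threshold it stops changing. For example, take $q=1$, $d=5$ and $\beta=6$. Up to logarithms, the Wasserstein rate is the regression rate $n^{-6/17}$ for all $m\le16$. It gets slower with each further coordinate up to $m=31$, and then stays at $n^{-37/122}$.

There is a substantial literature on rates for generative models. Without predictors, Chae (2022) obtained the Wasserstein upper bound $n^{-\beta/(2\beta+m)}$. Stéphanovitch, Aamari and Levrard (2023) obtained the optimal rate $n^{-(\beta-1+\gamma)/(2\beta-2+m)}\vee n^{-1/2}$ for $m\le q$ and test functions of smoothness $\gamma\in[1,\beta]$. With predictors, Liu et al. (2021) bounded the error in the joint distribution. Chen, Guo and Shen (2026) bounded the excess energy score for a Hölder generator by $n^{-\beta/(2\beta+d+m)}$. Tamano and Imaizumi (2026) used a smooth latent model for causal distribution learning. Generators observed with additive Gaussian noise were studied by Chae et al. (2023) and Kumar, Yang and Lin (2025).

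Other results put smoothness on the conditional law itself. Schmidt-Hieber and Zamolodtchikov (2024) obtained the regression rate for smooth conditional distribution functions, and Chai, Fan and Gu (2026) work with structured quantile functions. Park, Moon and Kim (2026) found the Wasserstein rates for laws that are Hölder in $x$ of order at most one. Closest to our formulas, Tang and Yang (2025) found the rates for smooth densities on smoothly varying manifolds.

To our knowledge, none of these results determines the rate for smooth conditional generators with $m>q$. Such a generator need not have a smooth density, distribution function or quantile function.

Our contributions are as follows. First, we find the total variation rate at every resolution, for every noise dimension. Second, we deduce the rate for every Hölder loss. It has regression, density and support terms, of the kinds that occur in Tang and Yang (2025), and a fourth term caused by crossings. Third, we attain these rates with one sampler that does not know $m$, the loss, or the distribution of $X$.

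Several tools are borrowed. The discriminators are those of Yatracos (1985). The entropy bounds use the expansion of Gaussian mixtures (Ghosal and van der Vaart, 2001) and Maurey's sampling argument with chaining (Pisier, 1981; Carl, Kyrezi and Pajor, 1999). They also use local polynomial approximation in the manner of Yomdin (1983), and a dimension count adapted from Bernstein (1972). The lower bound combines a construction in the style of Whitney (1935) with nearly orthogonal ridge functions, as used by Klusowski and Barron (2017) and Siegel and Xu (2024).

Section 2 describes the model and Section 3 the sampler. Section 4 states the results and outlines the argument, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Smooth generative representations

For $\alpha>0$ let $\ell=\lceil\alpha\rceil-1$. The norm $\|g\|_{C^\alpha}$ is the largest of the supremum norms of the derivatives of order at most $\ell$ and the $(\alpha-\ell)$-Hölder constants of those of order $\ell$. For vector-valued functions we take the maximum over coordinates.

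Fix $\beta>1$ and $d,q\ge1$. For finite $m$, let
$$\mathcal G_m=\{G:\mathbb R^m\times\mathbb R^d\to\mathbb R^q:\ \|G\|_{C^\beta}\le1\}.$$
For $m=\infty$, let $\eta$ be a sequence of independent standard normal variables, and let $\mathcal G_\infty$ consist of the Borel maps with $\|G(\eta,\cdot)\|_{C^\beta}\le1$ for every $\eta$. A generator may ignore coordinates, so $\mathcal G_1\subset\mathcal G_2\subset\dots\subset\mathcal G_\infty$.

We observe $n$ independent copies of $(X,Y)$ under the following conditions.

- **(S1)** $X$ has an arbitrary unknown distribution $P_X$ on $[0,1]^d$.
- **(S2)** $Y=G^*(\eta,X)$, where $G^*\in\mathcal G_m$, and $\eta$ is unobserved and independent of $X$.

Let $P_G(x)$ be the law of $G(\eta,x)$, and let $\phi_\sigma$ be the $N(0,\sigma^2I_q)$ density, with $\phi=\phi_1$. Since $P_G(x)$ may be singular, we consider its density at resolution $\sigma$,
$$f_G^\sigma(x,y)=\mathbb E_\eta\,\phi_\sigma(y-G(\eta,x)).$$
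Our losses are
$$\mathcal T_\sigma(G,G^*)=\mathbb E_X\int|f^\sigma_G-f^\sigma_{G^*}|(X,y)\,dy,$$
$$\mathcal H_\gamma(G,G^*)=\mathbb E_X\sup_{\|\varphi\|_{C^\gamma}\le1}\int\varphi\,d\{P_G(X)-P_{G^*}(X)\}.$$
For laws on $[-1,1]^q$, $\mathcal H_1$ is equivalent to the averaged Wasserstein distance $\mathbb E_XW_1$. We write $R_n^{\rm TV}(m,\sigma)$ and $R_n(m,\gamma)$ for the corresponding minimax expected losses under (S1)–(S2). The infima are over all estimators of $f^\sigma_{G^*}$ and of the conditional law, respectively.

The rates are described by three numbers:
$$k=m\wedge q,\qquad \nu=m\wedge\beta q,\qquad u=\begin{cases}(m-\nu)\wedge(\beta-1)d,&d<2\beta,\\0,&d\ge2\beta.\end{cases}$$
Consider the four points of the plane
$$A_0=\frac{(0,\beta)}{2\beta+d},\quad A_1=\frac{(1,\beta-1)}{2\beta-2+d+k},\quad A_2=\frac{(\beta,u/2)}{\nu+d+2u},\quad A_3=\frac{(\beta,0)}{\nu+d}.\tag{1}$$
Their first coordinates satisfy $0=s_0<s_1<s_2\le s_3\le\beta/2$. For $s_1<s_2$, use $\nu\le\beta k$ and $2u<(\beta-1)(2\beta+d)$. Let $\Theta_m$ be the piecewise linear function through these points, equal to zero beyond $s_3$. Set
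$$\varepsilon_m(\sigma)=n^{-\Theta_m(s)}\quad\text{for }\sigma=n^{-s}.$$
Then $n^{-1/2}\le\varepsilon_m\le1$, and $\varepsilon_m=\varepsilon_\infty$ for $m\ge m_0:=\lceil\beta q+(\beta-1)d\rceil$.

Throughout, $n$ is large and $\lambda=\log n$. Constants depend only on $\beta,d,q,m$ and, where it occurs, $\gamma$. We write $a\lessapprox b$ if $a\le C\lambda^Cb$, and $a\approx b$ if also $b\lessapprox a$. The symbol $\asymp$ allows constant factors only.

## 3 Distribution matching with a selected noise dimension

The sampler rests on an entropy bound in the norm
$$\|f\|_*=\sup_{x\in[0,1]^d}\int|f(x,y)|\,dy.$$

**Proposition 3.1.** *Let $0<\sigma\le1$ and $\varepsilon=\varepsilon_m(\sigma)$. The set $\{f_G^\sigma:G\in\mathcal G_m\}$ contains a $C\varepsilon$-net $\mathcal N_{m,\sigma}$ for $\|\cdot\|_*$ with $\log|\mathcal N_{m,\sigma}|\lessapprox n\varepsilon^2$.*

Let $\mathcal M=\{1,\dots,m_0,\infty\}$. The discriminator class $\mathcal D$ consists of the functions
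$$D(x,y)=\frac1{\varepsilon_m(\sigma)}\int\operatorname{sign}(f-f')(x,y')\,\phi_\sigma(y'-y)\,dy',\tag{2}$$
where $m\in\mathcal M$, $\sigma\in[n^{-\beta},1]$ is a power of two, and $f,f'\in\mathcal N_{m,\sigma}$. The matching criterion is
$$\Delta_n(G)=\max_{D\in\mathcal D}\frac1n\sum_{i=1}^n\big\{\mathbb E_\eta D(X_i,G(\eta,X_i))-D(X_i,Y_i)\big\}.$$
The average here is the linearization at $D=0$ of the dual Kullback–Leibler criterion of Zhou et al. (2021), with the noise integrated out.

By the Arzelà–Ascoli theorem, $\mathcal G_m$ contains a finite $n^{-\beta-1}$-net $\mathcal G_m^0$ for the distance $\sup_{x\in[0,1]^d}W_1(P_G(x),P_{G'}(x))$. Fix a large constant $C_0=C_0(\beta,d,q)$.

**Sampler.** Let $\hat m$ be the smallest $m\in\mathcal M$ for which some $G\in\mathcal G_m^0$ has $\Delta_n(G)\le\lambda^{C_0}$. Let $\hat G$ be the first such generator in a fixed ordering. If there is none, put $\hat G=0$.

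## 4 Minimax rates for conditional samplers

**Theorem 4.1.** *For every $m\in\{1,2,\dots,\infty\}$, uniformly in $0<\sigma\le1$,*
$$R_n^{\rm TV}(m,\sigma)\approx\varepsilon_m(\sigma).$$
*The sampler $\hat G$ attains the upper bound, and the lower bound holds with $P_X$ uniform. The minimax rate is the same if one observes $Y_i+\sigma Z_i$ in place of $Y_i$, with $\sigma$ known and $Z_i$ independent standard normal vectors.*

**Theorem 4.2.** *For every $m\in\{1,2,\dots,\infty\}$ and $\gamma>0$, we have $R_n(m,\gamma)\approx n^{-\kappa}$, where*
$$\kappa=\min\left\{\frac{\beta}{2\beta+d},\ \frac{\beta-1+\gamma}{2\beta-2+d+k},\ \frac{\gamma\beta}{\nu+d},\ \frac{\gamma\beta+u/2}{\nu+d+2u}\right\}.\tag{3}$$
*The same sampler $\hat G$ attains this rate for all $m$ and $\gamma$.*

The following corollary answers the question in the introduction.

**Corollary 4.1.** *For a scalar response and Wasserstein loss, $\kappa<\beta/(2\beta+d)$ if and only if*
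$$(\beta-1)d(2\beta-d)>2\beta^2\quad\text{and}\quad m>\beta+\frac{2\beta^2}{2\beta-d}.$$
*In that case $\kappa=(\beta+u/2)/(\beta+d+2u)$, with $u=(m-\beta)\wedge(\beta-1)d$. The regression exponent is attained for all $d$ and $m$ if and only if $\beta\le3$.*

For $q\ge2$ and $\gamma=1$, formula (3) gives the same exponent $\beta/(2\beta+d+q-2)$ throughout $q\le m\le q+2\beta-2$. At the other extreme, smooth dependence on $m_0$ noise coordinates is as hard as merely measurable dependence on the noise. For $q=\gamma=1$ and $m=\infty$, the exponent tends to $(d+2)/(4d+2)$ as $\beta\to\infty$, whereas the regression exponent tends to $1/2$. If one formally sets $d=0$, then $u=0$ and the fourth term of (3) merges with the third.

We now outline the proof. The four vertices correspond to four ways of hiding a perturbation of size $h^\beta$ in a predictor window of side $h$.

- At $A_0$ the whole law is perturbed.
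- At $A_1$ the density is perturbed on patches of side $h$.
- At $A_3$ the generator compresses the noise into $h^{-\nu}$ thin sheets of thickness $h^\beta$, and each is perturbed separately.
- At $A_2$ there are $h^{-\beta q-u}$ sheets, so about $h^{-u}$ pass through a typical point. Sheets with different slopes carry nearly orthogonal perturbations and mask one another. A window can distinguish $h^{-(\beta-1)d}$ slopes in one response coordinate, which accounts for the cap on $u$.

For the upper bound, the difficult segment is $A_1A_2$. We split $G$ into a band-limited part and a small remainder. Locally, the density generated by the first part is close to the integral over $\eta$ of a polynomial of degree $K$ times a fixed exponential weight. There are about $K^{m+d+q}$ linearly independent integrands, but their integrals span a space of dimension only $O(K^{d+q})$. This holds however degenerate the generator is, and it explains why surplus coordinates can be free. The remainder is handled by random sampling, which captures the cancellation between crossing sheets.

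## 5 Conclusion

The noise dimension does not affect the existence of a conditional generator, but it does affect the difficulty of learning a smooth one. Theorems 4.1 and 4.2 determine this effect up to logarithmic factors. They also show that it suffices to use the smallest noise dimension that passes a suitable family of tests.

The logarithmic factors are not determined here. The sampler assumes that $\beta$ and the Hölder radius are known, and it searches over very large finite classes. Whether neural networks trained by gradient methods attain these rates remains open.

# Supplementary material

## A Proof of Proposition 3.1

In this section $n^{-\beta}\le\sigma\le1$ and $n^{-1/2}\le\varepsilon\le1$, and we write $f_G=f_G^\sigma$. The *entropy* of a set is the logarithm of its covering number in $\|\cdot\|_*$ at radius $C\varepsilon$, for a sufficiently large $C$. The centres can be moved into the set by doubling the radius.

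We use three standard facts.

1. $\|\phi_\sigma(\cdot-a)-\phi_\sigma(\cdot-a')\|_1\le|a-a'|/\sigma$.
2. A set of norm $O(1)$ lying within $O(\varepsilon)$ of a $K$-dimensional linear space has entropy $O(K\lambda)$.
3. A $C^\beta$ ball on $[0,1]^p$ has an $s$-net in the supremum norm with log-cardinality $O(s^{-p/\beta})$ (Kolmogorov and Tikhomirov, 1959).

**Lemma A.1.** *The entropy of $\{f_G:G\in\mathcal G_m\}$ is $\lessapprox\sigma^{-k}\{(\sigma\varepsilon)^{-d/\beta}+\sigma^{-d}\}$.*

*Proof.* Cover $[0,1]^d$ by $O(h^{-d})$ disjoint windows of side $h=\sigma\wedge(\sigma\varepsilon)^{1/\beta}$. On the window with corner $x_0$, Taylor's theorem gives
$$G(\eta,x_0+hz)=a_\eta+\sigma p_\eta(z)+O(\sigma\varepsilon),\qquad z\in[0,1]^d.$$
Here $a_\eta\in\sigma\mathbb Z^q$ is nearest to $G(\eta,x_0)$, and $p_\eta$ is a polynomial with bounded degree and coefficients.

There are $O(\sigma^{-q})$ possible values of $a_\eta$. If $m<q$, discard the event $|\eta|_\infty>\lambda$, which has probability less than $1/n$. Since $G$ is Lipschitz, only $O((\lambda/\sigma)^m)$ values then occur. In either case, the list of values has length $\lessapprox\sigma^{-k}$, and the logarithm of the number of possible lists is $\lessapprox\sigma^{-k}$.

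Now expand
$$\phi_\sigma(y-a-\sigma p(z))=\sigma^{-q}\sum_\alpha\frac{(-p(z))^\alpha}{\alpha!}(\partial^\alpha\phi)\Big(\frac{y-a}\sigma\Big).$$
Since $\|\partial^\alpha\phi\|_1\le\sqrt{\alpha!}$, the terms with $|\alpha|>\lambda$ have total $L^1(dy)$ norm at most $1/n$. For fixed $a$, the other terms lie in a fixed space of dimension $O(\lambda^{d+q})$. Integrate over $\eta$, sum the dimensions over lists and windows, and apply fact 2. ∎

**Lemma A.2.** *Let $\sigma\varepsilon\le t\le1$. Consider the differences $f_G-f_{G'}$, where $G,G'$ belong to a fixed multiple of $\mathcal G_\infty$ and $\|G-G'\|_\infty\le Ct$. Their entropy is*
$$\lessapprox\sigma^{-q}\big\{(\sigma\varepsilon)^{-d/\beta}+(\sigma\varepsilon)^{-2}(t\wedge\sigma)^{2-d/\beta}\big\}.$$

*Proof.* For $s=t,t/2,\dots$, down to the last value that is at least $\sigma\varepsilon$, project $G(\eta,\cdot)$ and $G'(\eta,\cdot)$ onto an $s$-net of the Hölder ball on $[0,1]^d$. By telescoping, $f_G-f_{G'}$ is within $O(\varepsilon)$ of a sum of $O(\lambda)$ terms $\mathbb E\,\Xi$, where
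$$\Xi(x,y)=\phi_\sigma(y-g(x))-\phi_\sigma(y-g'(x)).$$
In a term at level $s$, the random pair $(g,g')$ satisfies $\|g-g'\|_\infty\le Cs$ and takes values in a fixed set of log-cardinality $O(s^{-d/\beta})$.

The norm of the Hilbert space $L^2((1+|y|)^{q+1}dy)$ dominates the $L^1$ norm up to a constant. In this space $\Xi(x,\cdot)$ has norm at most
$$B=C\sigma^{-q/2}(1\wedge s/\sigma).$$
Take $K=\lceil B^2\lambda^2\varepsilon^{-2}\rceil$ independent copies of $\Xi$. For fixed $x$, their average has expected distance at most $B/\sqrt K$ from its mean. By the bounded differences inequality, the distance exceeds $B(1+\lambda)/\sqrt K$ with probability at most $e^{-\lambda^2/2}$.

Take a union bound over a grid of $x$ values of mesh $\sigma\varepsilon$. Since $x\mapsto\Xi(x,\cdot)$ is $C/\sigma$-Lipschitz into $L^1$, some average of $K$ atoms is within $O(\varepsilon)$ of $\mathbb E\,\Xi$ in $\|\cdot\|_*$. The logarithm of the number of such averages is
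$$O(Ks^{-d/\beta})\lessapprox\sigma^{-q}(\sigma\varepsilon)^{-2}(s\wedge\sigma)^2s^{-d/\beta}.$$
On $[\sigma\varepsilon,t]$, this is largest at $s=\sigma\varepsilon$ or $s=t\wedge\sigma$. Summing over the terms proves the lemma. ∎

**Lemma A.3.** *Let $S(v,w)$ be a real polynomial on $\mathbb R^m\times\mathbb R^p$, and let $K\ge1$ be an integer. The functions*
$$w\mapsto\int_{[-1,1]^m}P(v,w)e^{S(v,w)}\,dv,\qquad \deg P\le K,$$
*form a space of dimension at most $CK^p$, where $C$ depends only on $m$, $p$ and $\deg S$.*

*Proof.* Let $E_K^i$ be the space obtained by integrating out $v_1,\dots,v_i$ only. Then $\dim E_K^0\le(K+1)^{m+p}$. Put $a=\deg S+1$.

The operator $F\mapsto\partial_{v_{i+1}}\{(1-v_{i+1}^2)F\}$ maps $E^i_K$ into $E^i_{K+a}$. It is injective: if $(1-v_{i+1}^2)F$ does not depend on $v_{i+1}$, evaluation at $v_{i+1}=1$ shows that it vanishes. Its image is annihilated by integration over $v_{i+1}\in[-1,1]$. Hence
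$$\dim E^{i+1}_{K+a}\le\dim E^i_{K+a}-\dim E^i_K.$$
Apply this with $K$ replaced by $K+ja$, for $0\le j<K$, and add. Since the spaces increase with the degree,
$$K\dim E_K^{i+1}\le\dim E^i_{(a+1)K}.$$
Induction gives $\dim E_K^i\le CK^{m+p-i}$. ∎

Let $\Psi$ denote a real even Schwartz function, in the dimension required, whose Fourier transform has compact support and equals one near the origin. Let $\Psi_h$ be its rescaling to width $h$ with integral one. Convolution with $\Psi_h$ reproduces polynomials. For $G\in\mathcal G_m$ with $m<\infty$, the function $\tilde G=G*\Psi_h$ therefore satisfies
$$\|\tilde G\|_{C^\beta}\le C,\qquad\|G-\tilde G\|_\infty\le Ch^\beta.\tag{4}$$

**Lemma A.4.** *Let $m<\infty$, $1/n\le h\le\rho\le1$ and $\sigma=\rho^{\beta-1}h$. The entropy of $\{f_{\tilde G}:G\in\mathcal G_m\}$ is $\lessapprox\rho^{-m-d}(\rho/h)^{d+q}$.*

*Proof.* Put $L=\rho/h$ and $K=\lceil L\lambda^3\rceil$. Call an error *negligible* if it is $O(n^{-A})$ for every fixed $A$.

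*Step 1: localization.* Cover $[-\lambda,\lambda]^m\times[0,1]^d$ by $O(\lambda^m\rho^{-m-d})$ grid cubes $z_0+\rho[-1,1]^{m+d}$. The remaining noise values have negligible probability. For each cube write
$$\rho^{-\beta}G(z_0+\rho z)=p(z)+R(z),$$
where $p$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$ with its coefficients rounded to integers. There are at most $n^C$ choices of $p$. For all real $z$ we have $|R(z)|+|\nabla R(z)|\le C(1+|z|)^\beta$.

The same decomposition holds for $\tilde G$, with $\tilde R=R*\Psi_{1/L}$ in place of $R$. Since $\sigma=\rho^\beta/L$,
$$\phi_\sigma(y-\tilde G(z_0+\rho z))=\rho^{-\beta q}F_z(\rho^{-\beta}y-p(z)),\qquad F_z(r)=\phi_{1/L}(r-\tilde R(z)).\tag{5}$$

The kernel $\Psi$ is entire and decays rapidly on each bounded horizontal strip. Hence $\tilde R$ and $\nabla\tilde R$ are holomorphic and bounded by $C$ on
$$|\operatorname{Re}z|_\infty\le2,\qquad|\operatorname{Im}z|_\infty\le1/L.$$
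As $\tilde R$ is real for real $z$, we have $|\operatorname{Im}\tilde R|\le C/L$ there. Thus $z\mapsto F_z$ is holomorphic into $L^1(\mathbb R^q)$, with
$$\|F_z\|_1=\exp(L^2|\operatorname{Im}\tilde R(z)|^2/2)\le C.$$

*Step 2: approximation in $r$.* Let $E=\{P(r)e^{-L|r|^2/4}:\deg P\le K\}$. For real $|a|\le C$ and $\xi\sim N(0,(L^2-L/2)I_q)$,
$$\phi_{1/L}(r-a)=\Big(\frac{L^2}{2\pi}\Big)^{q/2}e^{-L|r|^2/4}\,\mathbb E\Big[e^{-L|a|^2/4-i\xi\cdot a}\,e^{(La/2+i\xi)\cdot r}\Big].$$
The event $|\xi|>L\lambda$ contributes negligibly in $L^1$. On its complement, expand the last exponential. The $j$th term, multiplied by $e^{-L|r|^2/4}$, has $L^1$ norm at most
$$\frac{(CL\lambda)^j}{j!}\Big(\frac{Cj}L\Big)^{j/2}\le\Big(\frac{C'L\lambda^2}j\Big)^{j/2}\le2^{-j}\qquad(j>K).$$
Taking real parts shows that $F_z$ has negligible $L^1$ distance from $E$, uniformly for $z\in[-1,1]^{m+d}$.

*Step 3: approximation in $z$.* Expand $F_z=\sum_\alpha c_\alpha T_\alpha(z)$ in products of Chebyshev polynomials, with $c_\alpha\in L^1(\mathbb R^q)$. Substitute $z_j=\cos\vartheta_j$ and shift the contours by $1/(2L)$. Step 1 then gives $\|c_\alpha\|_1\le Ce^{-|\alpha|/(2L)}$, so the terms with $|\alpha|>K$ have negligible sum.

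Each $c_\alpha$ is an integral of $F_z$ over $[-1,1]^{m+d}$ against a signed measure of total variation at most $2^{m+d}$. By Step 2 it has negligible distance from $E$. Consequently there is a polynomial $P$ of degree at most $2K$ with
$$\sup_{z\in[-1,1]^{m+d}}\int\big|F_z(r)-P(z,r)e^{-L|r|^2/4}\big|\,dr\le1/n.$$

*Step 4: integration over the noise.* Substitute this approximation in (5), and integrate the noise coordinates of $z$ against their Gaussian density. The integrand is a polynomial in $(z,y)$ of degree $O(K)$ times $e^S$. The polynomial $S$ has bounded degree and is determined by the cube and by $p$. By Lemma A.3, the integral lies in a space of dimension $O(K^{d+q})$ determined by the same data.

Summing over cubes puts $f_{\tilde G}$ within $O(1/n)$ of a space of dimension $\lessapprox\rho^{-m-d}L^{d+q}$. The logarithm of the number of possible spaces is $\lessapprox\rho^{-m-d}$. Fact 2 completes the proof. ∎

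**Proof of Proposition 3.1.** If $\sigma\le n^{-s_3}$, then $\varepsilon=1$ and one point suffices. Otherwise we are on one of the segments of the polygon. Let $b_i$ be $n$ raised to minus the reciprocal of the denominator of $A_i$ in (1). The values at the vertices are:

| Vertex | $\sigma$ | $\varepsilon$ | $n\varepsilon^2$ |
|---|---|---|---|
| $A_0$ | $1$ | $b_0^\beta$ | $b_0^{-d}$ |
| $A_1$ | $b_1$ | $b_1^{\beta-1}$ | $b_1^{-d-k}$ |
| $A_2$ | $b_2^\beta$ | $b_2^{u/2}$ | $b_2^{-\nu-d-u}$ |
| $A_3$ | $b_3^\beta$ | $1$ | $b_3^{-\nu-d}$ |

On $A_1A_2$, interpolate $(\rho,h)$ geometrically between $(1,b_1)$ and $(b_2,b_2)$. Then $\sigma=\rho^{\beta-1}h$ and $\sigma\varepsilon\le h^\beta\le\sigma$. Define
$$M_1=\sigma^{-k}(\sigma\varepsilon)^{-d/\beta},\qquad M_2=\sigma^{-k-d},$$
$$M_3(t)=\sigma^{-q}(\sigma\varepsilon)^{-2}t^{2-d/\beta},\qquad M_4=\rho^{-m-d}(\rho/h)^{d+k}.$$
Their logarithms are affine along a segment, so a comparison with $n\varepsilon^2$ need only be checked at its endpoints. The table gives the following.

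- $M_1=n\varepsilon^2$ at $A_0$ and $A_1$. If $m>\beta q$, this also holds at $A_3$, and at $A_2$ we have $M_1=b_2^{-\nu-d-ud/(2\beta)}\le n\varepsilon^2$.
- $M_2\le n\varepsilon^2$ at $A_0$ and $A_1$, and also at $A_2$ if $u=(\beta-1)d$.
- If $m>\beta q$, then $M_3(\sigma)=n\varepsilon^2$ on $A_2A_3$ and $M_3(h^\beta)=n\varepsilon^2$ on $A_1A_2$.
- If $m=\nu+u$, then $M_4=n\varepsilon^2$ on $A_1A_2$.

Suppose first that $m>\beta q$ and $d\ge2\beta$. Lemma A.2 with $G'=0$ and $t=1$ gives entropy $\lessapprox M_1$ on the whole polygon, because its first term dominates its second.

In all other cases, Lemma A.1 gives $M_1+M_2$ on $A_0A_1$. The segment $A_2A_3$ is nontrivial only if $u>0$, and there Lemma A.2 gives $M_1+M_3(\sigma)$. On $A_1A_2$, Lemma A.1 suffices if $u=(\beta-1)d$. Otherwise $m=\nu+u<\infty$, and there are three possibilities.

- If $m<q$, then $h^\beta=\sigma\varepsilon$. A supremum-norm net of generators on $[-\lambda,\lambda]^m\times[0,1]^d$ gives entropy $\lessapprox h^{-m-d}=M_4$.
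- If $q\le m\le\beta q$, then again $h^\beta=\sigma\varepsilon$. By (4), $\|f_G-f_{\tilde G}\|_*\le C\varepsilon$, and Lemma A.4 gives $M_4$.
- If $m>\beta q$, write $f_G=f_{\tilde G}+(f_G-f_{\tilde G})$. Lemma A.4, and Lemma A.2 with $t=h^\beta$, give $M_4+M_1+M_3(h^\beta)$.

In each case the entropy is $\lessapprox n\varepsilon^2$. ∎

## B Proof of the upper bound in Theorem 4.1

Replacing $m>m_0$ by $\infty$, we may assume $m\in\mathcal M$. Put $t=\lambda^{C_0}/2$. For a discriminator (2) with normalization $\varepsilon$, consider the variables
$$\mathbb E_\eta D(X,G^*(\eta,X))-D(X,Y)\tag{6}$$
and
$$\varepsilon^{-1}\int\operatorname{sign}(f-f')(X,y)\,f(X,y)\,dy-D(X,Y).\tag{7}$$
Both are bounded by $2/\varepsilon$, and (6) has mean zero. By Hoeffding's inequality, either sample mean differs from its expectation by more than $t$ with probability at most $2e^{-n\varepsilon^2t^2/8}$. Since $n\varepsilon^2\ge1$, Proposition 3.1 and a union bound show that, for large $C_0$, no such deviation occurs for any $D\in\mathcal D$, with probability at least $1-1/n$.

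On this event $\Delta_n(G^*)\le t$. Every discriminator is $n^{\beta+1/2}$-Lipschitz in $y$, so some $G\in\mathcal G_m^0$ has $\Delta_n(G)\le t+1\le2t$. Therefore $\hat m\le m$, $\hat G\in\mathcal G_m$ and $\Delta_n(\hat G)\le2t$.

Fix a dyadic $\sigma\in[n^{-\beta},1]$ and put $\varepsilon=\varepsilon_m(\sigma)$. Choose $f,f'\in\mathcal N_{m,\sigma}$ within $C\varepsilon$ of $f^\sigma_{\hat G}$ and $f^\sigma_{G^*}$, respectively. For this pair, the sample mean of (7) is at most $2t+C$. Its expectation is at least $\varepsilon^{-1}\mathcal T_\sigma(\hat G,G^*)-C$. Hence
$$\mathcal T_\sigma(\hat G,G^*)\le(3t+C)\varepsilon.$$
The exceptional event contributes at most $2/n$ to the risk.

Convolution contracts $L^1$, so $\mathcal T_\sigma$ is nonincreasing in $\sigma$. This extends the bound to all $\sigma\ge n^{-s_3}$, and for smaller $\sigma$ it is trivial.

For noisy observations, use only the nets at the given $\sigma$, and replace $D(X_i,Y_i)$ by $\varepsilon^{-1}\operatorname{sign}(f-f')(X_i,Y_i+\sigma Z_i)$. The means and bounds are unchanged, so the same proof applies. ∎

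## C Proof of the lower bound in Theorem 4.1

We need a version of the lemma of Assouad (1983) for overlapping perturbations.

**Lemma C.1.** *Let $F_1,\dots,F_T\in L^1\cap L^4$ satisfy $\|F_j\|_2^2=S>0$ and*
$$\sum_{j,l}\langle F_j,F_l\rangle^2\le ATS^2,\qquad\sum_{j,l}\int F_j^2F_l^2\le BTS.$$
*Suppose the data have law $\mathbb P_\omega$, $\omega\in\{\pm1\}^T$, and changing one sign changes this law by at most $1/(4A)$ in total variation. Then every estimator satisfies*
$$\max_\omega\mathbb E_\omega\Big\|\hat F-\sum_j\omega_jF_j\Big\|_1\ge\frac{TS}{14\sqrt B}.$$

*Proof.* Give $\omega$ the uniform prior. Let $\omega'$ be a conditionally independent draw from the posterior, and put $Z=\sum_j(\omega_j-\omega_j')F_j$. The Bayes risk is at least $\frac12\mathbb E\|Z\|_1$.

Let $\bar\omega$ be the posterior mean and $\Sigma=\mathbb E\,\bar\omega\bar\omega^\top$. Then $0\preceq\Sigma\preceq I$. Moreover, $\mathbb E|\bar\omega_j|$ is the total variation distance between the laws of the data given $\omega_j=1$ and given $\omega_j=-1$. Thus
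$$\operatorname{tr}\Sigma^2\le\operatorname{tr}\Sigma\le\sum_j\mathbb E|\bar\omega_j|\le T/(4A).$$
If $\Gamma$ is the Gram matrix of the $F_j$, the Cauchy–Schwarz inequality gives $\operatorname{tr}(\Gamma\Sigma)\le TS/2$. Consequently
$$\mathbb E\|Z\|_2^2=2TS-2\operatorname{tr}(\Gamma\Sigma)\ge TS.$$

Both $\omega$ and $\omega'$ are uniform, so the fourth moment bound for Rademacher sums gives $\mathbb E\|Z\|_4^4\le48BTS$. By Hölder's inequality,
$$\mathbb E\|Z\|_1\ge\frac{(\mathbb E\|Z\|_2^2)^{3/2}}{(\mathbb E\|Z\|_4^4)^{1/2}}\ge\frac{TS}{\sqrt{48B}}.\qquad∎$$

**Lemma C.2.** *Let $0\le v\le u$. Let $0\le J\le C\lambda$ and $1\le L\le L'$ be integers, with $L'=L$ unless $J=0$. Put $\rho=2^{-J}$ and $\sigma=(J+1)^{-\beta-1}\rho^\beta/L$. If*
$$n\lessapprox\rho^{-(\nu+d+2v)}L^{k-2}(L')^{2\beta+d},\tag{8}$$
*then $R_n^{\rm TV}(m,\sigma)\gtrapprox\rho^{v/2}L(L')^{-\beta}$, even with $P_X$ uniform.*

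*Proof.* By nesting we may assume $m\le m_0$. Put $m'=\nu+v\le m$. Regard $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^q$, and let $e_1$ be the first unit vector.

*Step 1: cubes.* Let $r=\frac12(1-\frac1{J+2})$. Start from $[0,1]$ and repeatedly replace each interval by its two end subintervals of relative length $r$. For $l\le J$, the intervals of level $l$ have length $r^l\in[e^{-1}2^{-l},2^{-l}]$ and are at least $r^l/(J+2)$ apart. A cube of level $l$ is a product of such intervals.

For each such cube $I$, choose a smooth cutoff $\tau_I$ that equals one on $I$ and is supported within supremum distance $r^l/(3J+6)$ of it. Its derivatives of order $j$ can be taken to be $O(((J+1)2^l)^j)$. Cutoffs of the same level have disjoint supports.

Let $\mathcal Q_l$ be the cubes of level $l$ in $[0,1]^d$, with centres $x_Q$. Let $\mathcal I_l$ be the cubes of level $\lceil lm'/m\rceil\le l$ in $[0,1]^m$. Divide each cube of $\mathcal Q_J$ into windows $W=x_W+h[0,1]^d$, where $h=r^J/L'\asymp\rho/L'$. There are $\asymp h^{-d}$ windows. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$, and put $\psi_W(x)=\psi((x-x_W)/h)$.

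*Step 2: the generators.* With $\Phi$ the normal distribution function, put
$$U=(3\Phi(\eta_1),\Phi(\eta_2),\dots,\Phi(\eta_m)).$$
It is uniform on $[0,3]\times[0,1]^{m-1}$. For coefficients $(a_{l,I},b_{l,I})\in[-1,1]^{q+d}$, to be chosen in Step 4, define
$$g(U,x)=\frac1{(J+1)^{\beta+1}}\sum_{l=1}^J\sum_{I\in\mathcal I_l}\sum_{Q\in\mathcal Q_l}2^{-l\beta}\tau_I(U)\tau_Q(x)\big\{a_{l,I}+2^l\langle b_{l,I},x-x_Q\rangle e_1\big\}.$$
For $U$ in a cube $I\in\mathcal I_J$, this is a function $g_I(x)$ of $x$ alone.

Choose a nonzero $\chi_0\in C_c^\infty((0,1)^k)$ such that $\chi=\partial_1^d\chi_0$ satisfies $|\chi|\le1/2$. For $|t|\le1$, the map $z\mapsto z+t\,\partial_1^{d-1}\chi_0(z)e_1$ is a diffeomorphism with Jacobian $1+t\chi$. Write its inverse as $\xi\mapsto\xi+V(\xi,t)$. Then $V$ is smooth, and it vanishes when $t=0$ or $\xi\notin\operatorname{supp}\chi_0$. If $\xi$ is uniform on $[0,1]^k$, then $\xi+V(\xi,t)$ has density $1+t\chi$ on that cube.

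A *sheet* is a pair $j=(I,i)$ with $I\in\mathcal I_J$ and $i\in\{0,\dots,L-1\}^k$. There are $N\asymp\rho^{-m'}L^k$ sheets. Let $\zeta_I(U)$ be the first $k$ coordinates of $U$, translated and dilated so that $I$ is mapped onto $[0,L]^k$. For signs $\omega_{jW}$, put
$$\omega_j(x)=\sum_W\omega_{jW}\psi_W(x),\qquad\theta=\lambda^{-C_2}L(L')^{-\beta},$$
where $C_2$ is a large constant. Define
$$G_\omega=c\Big[g(U,x)+\sigma\sum_{I\in\mathcal I_J}\tau_I(U)\Big\{\zeta_I(U)+\sum_iV\big(\zeta_I(U)-i,\theta\omega_{(I,i)}(x)\big)\Big\}+g_*(U)\Big].$$
The background $g_*$ is a fixed smooth function. It vanishes for $U_1\le3/2$ and equals $C_1(U_1-\frac52,U_2-\frac12,\dots,U_k-\frac12)$ for $U_1\ge2$. The other terms in the bracket are uniformly bounded and vanish for $U_1\ge3/2$. When $k=q$, take $C_1$ so large that $[-C_1/2,C_1/2]^q$ contains their range.

To check smoothness, note that a function whose derivatives of each order $j\le\lceil\beta\rceil$ are $O(AM^j)$, with $M\ge1$, has $C^\beta$ norm $O(AM^\beta)$. This gives the following bounds.

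- Each of the $J$ levels of $g$ has norm $O(1/(J+1))$.
- The terms containing $\zeta_I$ alone have total norm $O(\sigma L((J+1)2^J)^\beta)=O(1)$.
- Since $V(\xi,0)=0$, the terms containing $V$ have total norm $O(\sigma\theta((J+1)2^JL')^\beta)=O(1)$.

The map $\eta\mapsto U$ has bounded derivatives of all orders. Hence $G_\omega\in\mathcal G_m$ for a sufficiently small constant $c>0$.

*Step 3: the laws.* Sheet $j=(I,i)$ is selected when $U\in I$ and $\zeta_I(U)\in i+[0,1]^k$. All sheets have the same probability $w\asymp1/N$. Given this event and $X=x$, we have $Y=g_j(x)+c\sigma\xi$. Here $g_j=c(g_I+\sigma i)$, and $\xi$ has density $1+\theta\omega_j(x)\chi$. Outside the sheets, the law does not depend on $\omega$ when $m=k$. When $m>k$, the cutoff $\tau_I$ has a transition region in the last $m-k$ coordinates, which we must also account for.

To do so, take the cutoffs at level $\mathcal I_J$ to be translates of one product of one-dimensional cutoffs with values in $[0,1]$. Let $\tau'_I$ be the product of the last $m-k$ factors, with $\tau_I'=1$ if $m=k$. Choose a further smooth cutoff $\pi_I$ in those coordinates, with values in $[0,1]$, supported inside the projection of $I$. Obtain it by rescaling one fixed nonzero bump, and let $\pi_I=1$ if $m=k$. **In the definition of $G_\omega$, we use $\theta\pi_I(U)\omega_j(x)$ as the second argument of $V$.**

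The derivative bounds of Step 2 are unchanged. The terms containing $V$ now vanish outside the sheets, and $\tau_I'=1$ wherever $\pi_I\ne0$. Averaging over the last $m-k$ coordinates shows that $\xi$ has density $1+\bar\pi\theta\omega_j(x)\chi$, where $\bar\pi\in(0,1]$ is the constant mean of $\pi_I$ over $I$. Consequently
$$f^\sigma_{G_\omega}=f_0+\bar\pi w\theta\sigma^{-q}\sum_{j,W}\omega_{jW}F_{jW},\qquad F_{jW}(x,y)=\psi_W(x)\,\tilde\chi\Big(\frac{y-g_j(x)}\sigma\Big),\tag{9}$$
where $f_0$ does not depend on $\omega$ and $\tilde\chi(z)=\int\phi(z-c\xi)\chi(\xi)\,d\xi$. The function $\tilde\chi$ is a fixed nonzero Schwartz function whose Fourier transform is $O(|t_1|^de^{-|t|^2/2})$. The $T\asymp Nh^{-d}$ functions $F_{jW}$ have a common squared $L^2$ norm $S\asymp h^d\sigma^q$.

Now change one sign. On the affected sheet the density of $\xi$ is at least $1/2$, so the $\chi^2$-divergence between the two laws of $(X,Y)$ is $O(w\theta^2h^d)$.

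If $v>0$, then $k=q$ and $\nu=\beta q$. The background makes each conditional law dominate a constant multiple of Lebesgue measure on all sheets. The divergence is then $O(w^2\theta^2h^d\sigma^{-q})$, and $w\sigma^{-q}\approx\rho^v$.

In both cases the divergence is $\lessapprox\theta^2h^d\rho^v/N$. By (8), $n$ times it is at most $C\lambda^{C-2C_2}$. The Kullback–Leibler divergence is at most the $\chi^2$-divergence. Pinsker's inequality therefore makes the total variation distance between the two samples at most $\lambda^{-2}$, once $C_2$ is large.

*Step 4: near orthogonality.* Draw the pairs $(a_{l,I},b_{l,I})$ independently and uniformly. Functions belonging to different windows have disjoint supports, so fix $W$ and a sheet $j=(I,i)$.

For sheets $j'=(I,i')$, we have $(g_j-g_{j'})/\sigma=c(i-i')$. By rapid decay, these sheets contribute $O(S^2)$ to $\sum_{j'}\langle F_{jW},F_{j'W}\rangle^2$ and $O(S)$ to $\sum_{j'}\int F_{jW}^2F_{j'W}^2$.

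For any other sheet $j'=(I',i')$, let $l\ge1$ be the first index at which $I$ and $I'$ have different ancestors in $\mathcal I_l$. There are $O(2^{(J-l)m'}L^k)$ sheets with a given $l$, and in this situation $L'=L$. Condition on all coefficients except the pair attached to the ancestor of $I$ in $\mathcal I_l$. For $z\in[0,1]^d$,
$$(g_j-g_{j'})(x_W+hz)/\sigma=a+\langle b,z\rangle e_1+\varrho(z),$$
where $\varrho$ is fixed and $(a,b)$ is a block triangular linear image of that pair. The diagonal factor for $a$ is $cL2^{(J-l)\beta}$. The factor for $b$ is $cL2^{(J-l)\beta}2^lh\asymp2^{(J-l)(\beta-1)}$. Their densities therefore satisfy
$$p(a\mid b)\le CL^{-q}2^{-(J-l)\beta q},\qquad p(a,b)\le CL^{-q}2^{-(J-l)\{\beta q+(\beta-1)d\}}.\tag{10}$$

Let $\Lambda$ be the autocorrelation of $\tilde\chi$. Then $\langle F_{jW},F_{j'W}\rangle=h^d\sigma^qH(a,b)$, where
$$H(a,b)=\int\psi(z)^2\Lambda\big(a+\langle b,z\rangle e_1+\varrho(z)\big)\,dz.$$
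Its Fourier transform in $a$ is $\hat\Lambda(t)\int\psi(z)^2e^{it\cdot\varrho(z)}e^{it_1\langle b,z\rangle}dz$. Plancherel's identity, first in $a$ and then in $b$, gives
$$\iint H^2\,da\,db=(2\pi)^{d-q}\|\psi\|_4^4\int|\hat\Lambda(t)|^2|t_1|^{-d}\,dt\le C.$$
This bound does not depend on $\varrho$.

Thus $\mathbb E\langle F_{jW},F_{j'W}\rangle^2$ is at most $CS^2$ times the second bound in (10). Integrating first over $a$ shows that $\mathbb E\int F_{jW}^2F_{j'W}^2$ is at most $CS$ times the first bound. Now sum over $j'$, using $k\le q$ and $m'-\beta q\le v\le(\beta-1)d$:
$$\mathbb E\sum_{j'}\langle F_{jW},F_{j'W}\rangle^2\le C(J+1)S^2,\qquad\mathbb E\sum_{j'}\int F_{jW}^2F_{j'W}^2\le C(J+1)\rho^{-v}S.$$
Sum also over $j$ and $W$. By Markov's inequality, some choice of coefficients satisfies both hypotheses of Lemma C.1 with $A=C\lambda$ and $B=C\lambda\rho^{-v}$.

Step 3 supplies the total variation condition for this choice. By (9) and Lemma C.1, the risk is at least a constant multiple of
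$$w\theta\sigma^{-q}\,TS/\sqrt B\asymp\theta\rho^{v/2}\lambda^{-1/2}.\qquad∎$$

**Completion of the lower bound.** Each point of the polygon has real parameters $(\rho,L,L',v)$ such that
$$n=\rho^{-(\nu+d+2v)}L^{k-2}(L')^{2\beta+d},\qquad\sigma=\rho^\beta/L,\qquad\varepsilon_m(\sigma)=\rho^{v/2}L(L')^{-\beta}.$$
On $A_0A_1$ and $A_1A_2$, take $v=u$ and interpolate $(\rho,L,L')$ geometrically through
$$(1,1,b_0^{-1}),\qquad(1,b_1^{-1},b_1^{-1}),\qquad(b_2,1,1).$$
On $A_2A_3$, take $L=L'=1$ and $\rho=n^{-1/(\nu+d+2v)}$, with $v$ running from $u$ to $0$.

Round $\log_2(1/\rho)$, $L$ and $L'$ up to integers. Lemma C.2 then gives
$$R_n^{\rm TV}(m,\sigma')\gtrapprox\varepsilon_m(\sigma)\quad\text{for some }\sigma'\in[\lambda^{-C_3}\sigma,\sigma],$$
with $\sigma'=1$ when $\sigma=1$.

Given any resolution $\sigma_*\le1$, apply this with $\sigma=\min\{1,\max(\lambda^{C_3}\sigma_*,n^{-s_3})\}$. Then $\sigma'\ge\sigma_*$. Also $\varepsilon_m(\sigma)\approx\varepsilon_m(\sigma_*)$, since $\Theta_m$ is Lipschitz. The minimax risk is nonincreasing in the resolution, because an estimator can be convolved with a Gaussian. Hence $R_n^{\rm TV}(m,\sigma_*)\gtrapprox\varepsilon_m(\sigma_*)$.

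Adding independent noise to the observations cannot reduce the minimax risk, so the bound also holds for noisy responses. ∎

## D Proofs of Theorem 4.2 and Corollary 4.1

**Proof of Theorem 4.2.** The exponent (3) is the minimum of $\gamma s+\Theta_m(s)$ over the four vertices, and hence over $[0,s_3]$.

If $|g|\le1$ and $\sigma\le1$, then $\|g*\phi_\sigma\|_{C^\gamma}\le C\sigma^{-\gamma}$. Thus $\sigma^\gamma\mathcal T_\sigma\le C\mathcal H_\gamma$. Theorem 4.1 at the four vertices gives the lower bound.

For the upper bound, take a dyadic $\sigma_0\asymp n^{-s_3}$ with $\sigma_0\ge n^{-s_3}$, and let $\|\varphi\|_{C^\gamma}\le1$. Since $\|\varphi-\varphi*\Psi_\sigma\|_\infty\le C\sigma^\gamma$,
$$\varphi=\varphi*\Psi_1+\sum_{\sigma_0\le\sigma\le1/2}\varphi*(\Psi_\sigma-\Psi_{2\sigma})+O(\sigma_0^\gamma),$$
where the sum is dyadic. The term at scale $\sigma$ has supremum norm $O(\sigma^\gamma)$ and spectrum in a ball of radius $C/\sigma$.

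Choose a Schwartz function whose Fourier transform equals $1/\hat\phi$ on the ball of radius $C$. Convolving with its rescaling writes the term at scale $\sigma$ as $g_\sigma*\phi_\sigma$, with $\|g_\sigma\|_\infty\le C\sigma^\gamma$. Therefore
$$\mathbb E\,\mathcal H_\gamma(\hat G,G^*)\le C\sigma_0^\gamma+C\sum_{\sigma_0\le\sigma\le1}\sigma^\gamma\,\mathbb E\,\mathcal T_\sigma(\hat G,G^*)\lessapprox n^{-\kappa}.\qquad∎$$

**Proof of Corollary 4.1.** For $q=\gamma=1$, the second and third terms of (3) exceed the first. The fourth can be smaller than the first only if $u>0$, in which case $\nu=\beta$. It is then smaller exactly when $u(2\beta-d)>2\beta^2$. Substituting the definition of $u$ gives the two stated conditions.

Since $d(2\beta-d)\le\beta^2$, the first condition fails whenever $\beta\le3$. For $d=3$ it reads $(4\beta-3)(\beta-3)>0$, which holds for every $\beta>3$. ∎
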